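# THE WORST-CASE COMPLEXITY OF GRADIENT PROJECTION METHODS FOR THE n-COUPLING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Yun proposed computing the Wasserstein barycenter of Gaussian measures by gradient projection on a Löwner interval $[\alpha I,\beta I]$ determined by the data. We determine how fast such methods can be in terms of $\kappa=\beta/\alpha$. A constant stepsize $s$ gives convergence for all data and all feasible starting points if and only if $s\le4\alpha$. In the worst case over data, dimension and starting points within a given distance of the solution, the best constant stepsize needs $(1+O(\kappa^{-1/4}))\frac1{16}\kappa^{3/2}\log(1/\epsilon)$ gradients as the accuracy $\epsilon$ tends to zero. For the best method built from affine combinations, gradient steps and projections, with possibly adaptive coefficients, the count is $(1+O(\kappa^{-1/4}))\frac1{\sqrt{32}}\kappa^{3/4}\log(1/\epsilon)$, provided the coefficients and the number of operations are bounded independently of the instance. Both orders in $\kappa$ are attained globally with dimension-free constants. The known Hessian estimates give only $\kappa^2$ and $\kappa$.

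## 1. Introduction

The $L^2$-Wasserstein distance between centered Gaussian measures on $\mathbb R^d$ with positive definite covariance matrices $A$ and $B$ satisfies
$$d_W^2(A,B)=\operatorname{tr}(A+B)-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
Given covariance matrices $A_1,\dots,A_n$ and positive weights $w_j$ with sum one, the $n$-coupling problem amounts to
$$\min_{X>0}\ f(X):=\sum_{j=1}^n w_j\,d_W^2(X,A_j).\tag{1}$$
Agueh and Carlier [2] proved that (1) has a unique solution $X^*$, the Wasserstein barycenter. It lies in $\mathcal D=\{X:\alpha I\le X\le\beta I\}$, where
$$\alpha=\Big[\sum_j w_j\sqrt{\lambda_{\min}(A_j)}\Big]^2,\qquad \beta=\Big[\sum_j w_j\sqrt{\lambda_{\max}(A_j)}\Big]^2.\tag{2}$$
We write $\kappa=\beta/\alpha$.

Kum and Yun [11] applied the gradient projection method (GPM) and an accelerated version (AGPM) on $\mathcal D$. They obtained the rates $O(Ld\beta^2/k)$ and $O(L\|X^{(0)}-X^*\|^2/k^2)$ from a Lipschitz estimate $L$ for $\nabla f$ that is at least $\kappa^2/(2\alpha)$. Bhatia, Jain and Lim [7] then proved sharp upper and lower bounds for the Hessian. These show that GPM reaches relative accuracy $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ steps, and Nesterov's method [14] lowers the factor $\kappa^2$ to $\kappa$.

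Much subsequent work concerns Riemannian methods related to the fixed point iteration of [5]. Chewi et al. [9] proved linear convergence. Altschuler et al. [4] obtained a dimension-free bound of order $\kappa^{5/2}$, and Afham [1] obtained order $\kappa^{3/2}$ for a projected variant. The definition of $\kappa$ varies slightly among these papers.

Since the Hessian bounds of [7] are attained, one might expect $\kappa^2$ and $\kappa$ to be the limits of the Euclidean approach. Our purpose is to show that the limits are $\kappa^{3/2}$ and $\kappa^{3/4}$, and to find the leading constants for large $\kappa$. We also prove that $4\alpha$ is exactly the largest constant stepsize that is always safe. The Lipschitz constant only certifies stepsizes below $4\alpha/\sqrt\kappa$.

The lower bounds come from explicit examples with at most three matrices. The bound of order $\kappa^{3/2}$ holds for constant stepsizes and for both Armijo rules of [11] with fixed parameters. The bound of order $\kappa^{3/4}$ holds for a class of Euclidean schemes, defined in Section 6, that allows momentum and bounded adaptive coefficients. It does not cover Riemannian or preconditioned methods. For the upper bounds, we use the fact that the Hessian preserves the Löwner order. Its average along a segment can then be bounded by testing it on one positive definite matrix.

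Section 2 collects the facts about $f$ that we need. Section 3 proves the segment estimate and determines the worst conditioning at the barycenter. Sections 4 and 5 treat GPM and an accelerated method. Section 6 gives the matching lower bounds, and Section 7 lists some remaining questions.

## 2. The n-coupling problem

Let $\mathbb H$ be the space of real symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $\mathbb P$ be the positive definite cone. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The symbol $\le$ denotes the Löwner order, and $\preceq$ denotes the order of self-adjoint operators on $\mathbb H$.

Fix $0<\alpha<\beta$. An *instance* is any choice of $n$, $d$, weights and matrices for which (2) gives these two numbers. Put
$$a=\sqrt\alpha,\quad b=\sqrt\beta,\quad a_j=\sqrt{\lambda_{\min}(A_j)},\quad b_j=\sqrt{\lambda_{\max}(A_j)},\quad \mu=\frac a{2b^3}=\frac{1}{2\alpha\kappa^{3/2}}.$$
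The projection $[\cdot]^+$ onto $\mathcal D$ clips eigenvalues to $[\alpha,\beta]$. By [8] (see also [11, Section 2]),
$$\nabla f(X)=I-\Gamma(X),\qquad \Gamma(X)=\sum_j w_j\,A_j\#X^{-1},$$
where $A\#X^{-1}=A^{1/2}(A^{1/2}XA^{1/2})^{-1/2}A^{1/2}$. In particular $\Gamma(X^*)=I$.

For $u,v>0$ we have
$$\frac2\pi\int_0^\infty\frac{dr}{u^2+r^2}=\frac1u,\qquad \frac2\pi\int_0^\infty\frac{dr}{(u^2+r^2)(v^2+r^2)}=\frac1{uv(u+v)}.\tag{3}$$
Set $R_j(r)=(X+r^2A_j^{-1})^{-1}$ and $\mathcal H_X=\nabla^2f(X)$. The first identity and differentiation give
$$\Gamma(X)=\frac2\pi\sum_jw_j\int_0^\infty R_j(r)\,dr,\qquad \mathcal H_X(H)=\frac2\pi\sum_jw_j\int_0^\infty R_j(r)HR_j(r)\,dr.\tag{4}$$

**Lemma 2.1.** *Let $X,Y\in\mathbb P$.*

(a) *The operator $\mathcal H_X$ preserves the Löwner order, and $\mathcal H_X(X)=\frac12\Gamma(X)$.*

(b) *If $X\le cY$, then $\mathcal H_X\succeq c^{-3/2}\mathcal H_Y$.*

(c) *We have $aX^{-1/2}\le\Gamma(X)\le bX^{-1/2}$. In an orthonormal basis in which $X^{1/2}=\operatorname{diag}(u_i)$,*
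$$a\sum_{i,k}\frac{H_{ik}^2}{u_iu_k(u_i+u_k)}\le\langle H,\mathcal H_XH\rangle\le b\sum_{i,k}\frac{H_{ik}^2}{u_iu_k(u_i+u_k)}.$$

*Proof.* Order preservation is clear from (4). The map $\Gamma$ is homogeneous of degree $-1/2$, so Euler's identity completes (a), and $\mathcal H_{cY}=c^{-3/2}\mathcal H_Y$. If $0\le R\le R'$, then
$$\operatorname{tr}(R'HR'H)-\operatorname{tr}(RHRH)=\operatorname{tr}\big((R'-R)H(R'+R)H\big)\ge0.$$
Hence $\Gamma(X)$ and $\langle H,\mathcal H_XH\rangle$ decrease with $X$ and increase with each $A_j$. This gives (b). For (c), replace $A_j$ by $a_j^2I$ or $b_j^2I$ and use (3). □

In particular,
$$\mu\preceq\mathcal H_X\preceq\frac{\sqrt\kappa}{2\alpha}\qquad(X\in\mathcal D).\tag{5}$$
These are the bounds of [7], written with the averages (2). Both are attained when $n=1$, $A_1=\operatorname{diag}(\alpha,\beta)$ and $X=\operatorname{diag}(\beta,\alpha)$. Thus the condition number of $f$ on $\mathcal D$ can equal $\kappa^2$.

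## 3. Lipschitz continuity

Although the Lipschitz constant in (5) is sharp, a much better estimate holds along the segments relevant to a gradient method. For $X,Y\in\mathbb P$, let
$$X_t=X+t(Y-X),\qquad \mathcal S_{X,Y}=\int_0^1\mathcal H_{X_t}\,dt.$$
The operator $\mathcal S_{X,Y}$ is positive definite and order preserving, and
$$\nabla f(Y)-\nabla f(X)=\mathcal S_{X,Y}(Y-X).$$

**Theorem 3.1.** *If $X,Y\ge\alpha I$ and $\Gamma(X)\le c\,(Y+\alpha I)$, then $\mathcal S_{X,Y}\preceq c$. In particular, $\|\nabla f(Y)-\nabla f(X)\|\le c\|Y-X\|$.*

*Proof.* We have $Y+X_t=2X_t+(1-t)(Y-X)$ and $\frac d{dt}\Gamma(X_t)=-\mathcal H_{X_t}(Y-X)$. By Lemma 2.1(a),
$$\mathcal H_{X_t}(Y+\alpha I)\le\mathcal H_{X_t}(Y+X_t)=-\frac d{dt}\big[(1-t)\Gamma(X_t)\big].$$
With $P=Y+\alpha I$, integration gives $\mathcal S_{X,Y}(P)\le\Gamma(X)\le cP$.

We finish with the Collatz–Wielandt argument. Let $\mathcal S_{X,Y}(H)=\lambda H$, where $H\neq0$ is scaled so that $P^{-1/2}HP^{-1/2}$ has spectral norm one. Then $-P\le H\le P$. Applying $\mathcal S_{X,Y}$ yields $-cP\le\lambda H\le cP$, so $\lambda\le c$. □

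Bounding curvature by the size of the gradient is familiar from [16]. Here the gradient is needed at only one end of the segment, however long the segment is. We write $\mathcal H_*=\mathcal H_{X^*}$.

**Corollary 3.2.** *For every $Y\in\mathcal D$,*
$$\nabla f(Y)=\mathcal S_{X^*,Y}(Y-X^*),\qquad \mu\preceq\mathcal S_{X^*,Y}\preceq\frac1{2\alpha}.\tag{6}$$
*For every $Y\in\mathbb H$ with $\|Y-X^*\|\le\alpha/2$,*
$$\|\mathcal S_{X^*,Y}-\mathcal H_*\|_{\rm op}\le2\alpha^{-2}\|Y-X^*\|.\tag{7}$$

*Proof.* Since $\Gamma(X^*)=I\le(Y+\alpha I)/(2\alpha)$, Theorem 3.1 and (5) give (6). For (7), put $\theta=\|Y-X^*\|/\alpha\le\frac12$. The segment from $X^*$ to $Y$ lies between $(1-\theta)X^*$ and $(1+\theta)X^*$. By Lemma 2.1(b),
$$(1+\theta)^{-3/2}\mathcal H_*\preceq\mathcal S_{X^*,Y}\preceq(1-\theta)^{-3/2}\mathcal H_*.$$
Both factors are within $4\theta$ of one, and $\mathcal H_*\preceq1/(2\alpha)$. □

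We next locate the possible eigenvalues of $\mathcal H_*$. Define
$$K_0=\frac{(\sqrt\kappa+1)^3}8,\qquad K_1=\frac{(\sqrt\kappa+6\kappa^{1/4})^3}8,\qquad \mu_i=\frac1{2\alpha K_i}\quad(i=0,1).$$
Both $K_0$ and $K_1$ equal $(1+O(\kappa^{-1/4}))\kappa^{3/2}/8$.

**Theorem 3.3.** (a) *For every instance, the spectrum of $\mathcal H_*$ lies in $[\mu_1,1/(2\alpha)]$.*

(b) *Given $l$ numbers in $(\mu_0,1/(2\alpha))$, there is an instance with $n=3$ and $d=2l+2$ for which all of them are eigenvalues of $\mathcal H_*$ and $X^*$ is interior to $\mathcal D$.*

*Proof.* (a) The upper bound is contained in (6). Let $\|H\|=1$, $Q=\langle H,\mathcal H_*H\rangle$ and $U=(X^*)^{1/2}$. Lemma 2.1(c) and Jensen's inequality give
$$Q\ge4a\sum_{i,k}\frac{H_{ik}^2}{(u_i+u_k)^3}\ge\frac{4a}{(2\operatorname{tr}UH^2)^3}.\tag{8}$$

To bound the denominator, put $P_j=A_j^{1/2}/b_j$, so that $0\le P_j\le I$. The matrix $T_j=A_j\#(X^*)^{-1}$ satisfies $T_jX^*T_j=A_j$. Hence $UT_j=b_jO_jP_j$ with $O_j$ orthogonal. Since $\sum_jw_jT_j=I$,
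$$\operatorname{tr}UH^2\le\sum_jw_jb_j\|P_jH^2\|_1.$$
For $0\le P\le I$, write $PH^2=PH(I-P)H+PHPH$. Using $P^2+(I-P)^2\le I$, we get
$$\|PH^2\|_1\le\|PH\|\,\|(I-P)H\|+\|PHP\|\le\tfrac12+\|PHP\|.$$
Also $X^*\le b^2b_j^2A_j^{-1}$, so $R_j(r)\ge A_j/(b^2b_j^2+r^2)$ at $X^*$. By (3) and (4),
$$Q\ge\frac1{2b^3}\sum_jw_jb_j\|P_jHP_j\|^2.$$
As $\sum_jw_jb_j=b$, the last three displays and the Cauchy–Schwarz inequality yield
$$2\operatorname{tr}UH^2\le b+2b^2\sqrt{2Q}.$$
If $Q\le4a/b^3$, the right side is at most $b(1+6\kappa^{-1/4})$, and (8) gives $Q\ge\mu_1$. Otherwise $Q>4a/b^3>\mu_1$.

(b) Let $0<\eta<a/2$ and $\eta<p\le\bar p:=\eta+(b-a)/2$. Take equal weights and the $2\times2$ matrices
$$9(a-2\eta)^2I,\qquad 9\operatorname{diag}(p^2,\eta^2),\qquad 9\operatorname{diag}(\eta^2,p^2).\tag{9}$$
Their barycenter is $u^2I$, where $u=a-\eta+p\in(a,(a+b)/2]$. By (3) and (4), the matrix $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is an eigenvector of the Hessian there, with eigenvalue
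$$\lambda(p)=\frac1{u^3}\left(\frac{a-2\eta}2+\frac{2p\eta}{p+\eta}\right).$$
We have $\lambda(p)\to1/(2\alpha)$ as $p\downarrow\eta$, and $\lambda(\bar p)\to4a/(a+b)^3=\mu_0$ as $\eta\downarrow0$. So for small $\eta$, each prescribed number equals $\lambda(p)$ for some $p$.

Form the direct sum of these $l$ triples and one more with $p=\bar p$. Then $\sum_jw_ja_j=(a-2\eta)+2\eta=a$ and $\sum_jw_jb_j=(a-2\eta)+2\bar p=b$. The barycenter is the direct sum of the blocks $u^2I$, which is interior to $\mathcal D$. □

## 4. Gradient projection methods

We recall the method studied in [11].

---
**Algorithm 1** GPM

Take $X^{(0)}\in\mathcal D$. For $k=0,1,\dots$:

**Step 1.** Pick $s^{(k)}>0$ and compute $\bar X^{(k)}=[X^{(k)}-s^{(k)}\nabla f(X^{(k)})]^+$.

**Step 2.** Pick $t^{(k)}\in(0,1]$ and set $X^{(k+1)}=X^{(k)}+t^{(k)}(\bar X^{(k)}-X^{(k)})$.

---

By *GPM with constant stepsize $s$* we mean the choice $s^{(k)}=s$, $t^{(k)}=1$.

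**Theorem 4.1.** *GPM with constant stepsize $s$ converges to $X^*$ for every instance and every $X^{(0)}\in\mathcal D$ if and only if $s\le4\alpha$. Moreover,*
$$\|X^{(k+1)}-X^*\|\le\max\Big\{1-s\mu,\ \frac s{2\alpha}-1\Big\}\,\|X^{(k)}-X^*\|.\tag{10}$$
*For $s=4\alpha/(1+\kappa^{-3/2})$, the factor in (10) is $(\kappa^{3/2}-1)/(\kappa^{3/2}+1)$.*

*Proof.* We have $X-s\nabla f(X)-X^*=(1-s\mathcal S_{X^*,X})(X-X^*)$. So (10) follows from (6) and the projection inequality
$$\|[Z]^+-X^*\|^2\le\|Z-X^*\|^2-\|Z-[Z]^+\|^2.\tag{11}$$
This proves convergence for $s<4\alpha$.

Let $s=4\alpha$, and let $X^*+E$ be a limit point of the iterates. Their distances to $X^*$ decrease to $\|E\|$. By continuity, the orbit of $X^*+E$ stays at distance $\|E\|$ from $X^*$. The spectrum of $1-4\alpha\mathcal S_{X^*,X^*+E}$ lies in $[-1,1)$, so this operator must send $E$ to $-E$. By (11), the projection is then inactive.

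The same argument applies at $X^*-E$, so $\nabla f(X^*\pm E)=\pm E/(2\alpha)$. Consequently
$$\Gamma(X^*+E)+\Gamma(X^*-E)=2\Gamma(X^*).$$
Since $\operatorname{tr}X^{-1}$ is strictly convex, so is $\operatorname{tr}\Gamma(X)$ by (4). Thus $E=0$.

Finally let $s>4\alpha$. Put $v=\min\{b,\sqrt s-a\}>a$ and $c=2av/(a+v)\in(a,b)$. Take $n=1$, $A_1=\operatorname{diag}(\alpha,\beta,c^2)$ and $X^{(0)}=\operatorname{diag}(\alpha,\beta,\alpha)$. Only the last entry moves, by the map $x\mapsto x-s(1-c/\sqrt x)$ followed by clipping. Before clipping,
$$a^2\mapsto a^2+s\,\frac{v-a}{v+a},\qquad v^2\mapsto v^2-s\,\frac{v-a}{v+a}.$$
If $s=(a+v)^2$, these values are $v^2$ and $a^2$. Otherwise $v=b$ and $s>(a+b)^2$, and they are clipped to $v^2$ and $a^2$. In both cases the iterates have period two. □

With half of the critical stepsize, the projection can be omitted.

**Lemma 4.2.** *Let $Y\in\mathcal D$ and $X=Y-2\alpha\nabla f(Y)$. Then $X\in\mathcal D$ and*
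$$f(Y)-f(X)\ge\langle\nabla f(X),Y-X\rangle\ge2\alpha\|\nabla f(X)\|^2.\tag{12}$$

*Proof.* Put $\phi_c(x)=x-2\alpha+2\alpha c/\sqrt x$. Lemma 2.1(c) gives $\phi_a(Y)\le X\le\phi_b(Y)$. On $[\alpha,\beta]$, the function $\phi_a$ is increasing and $\phi_a(\alpha)=\alpha$. The function $\phi_b$ is convex, with $\phi_b(\alpha)=2ab-a^2\le\beta=\phi_b(\beta)$. Hence $X\in\mathcal D$.

Next, $2\alpha\Gamma(Y)=X-Y+2\alpha I\le X+\alpha I$. By Theorem 3.1, the operator $\mathcal M=1-2\alpha\mathcal S_{Y,X}$ satisfies $0\preceq\mathcal M\preceq1$, so $\mathcal M\succeq\mathcal M^2$. Since $\nabla f(X)=\mathcal M\nabla f(Y)$ and $Y-X=2\alpha\nabla f(Y)$, the second inequality of (12) follows. The first is convexity. □

The bound in [11, Theorem 4.2] has the form $O(Ld\beta^2/k)$. We now show that a suitable stepsize replaces $L$ by $1/\alpha$. We also show that this order is attained, up to $k$ of order $\kappa^{3/2}$, from the starting point used in the experiments of [11].

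**Theorem 4.3.** (a) *GPM with constant stepsize $2\alpha$ satisfies*
$$f(X^{(k)})-f(X^*)\le\frac{\|X^{(0)}-X^*\|^2}{2\alpha(k+1)}\le\frac{d\beta^2}{2\alpha(k+1)}.$$

(b) *Let $d\ge3$, and let $N$ be an integer with $\kappa/384\le N\le\kappa^{3/2}/768$. There is an instance with $n=2$ for which GPM, started at $\frac12(\alpha+\beta)I$ with any stepsizes satisfying $s^{(k)}t^{(k)}\le4\alpha$, has*
$$f(X^{(N)})-f(X^*)\ge\frac{d\beta^2}{25000\,\alpha N}.$$

*Proof.* (a) Put $E=X^{(k)}-X^*$ and $G=\nabla f(X^{(k)})$. By (6), $2\alpha\|G\|^2\le\langle G,E\rangle$. Hence
$$\|X^{(k+1)}-X^*\|^2\le\|E\|^2-2\alpha\langle G,E\rangle\le\|E\|^2-2\alpha\big(f(X^{(k)})-f(X^*)\big).$$
Sum over $k$, and use that the objective values decrease by (12).

(b) Since $N\ge1$, we have $\kappa\ge32$. Put
$$\delta=\frac{\kappa\beta}{768N}\in\Big[\sqrt{\alpha\beta},\frac\beta2\Big],\qquad \gamma=\frac{\delta^2}\beta\in\Big[\alpha,\frac\beta4\Big],\qquad m=\frac{\beta+\gamma}2,\qquad m_\pm=m\pm\frac34\delta.$$
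Then $m_--\beta/4=(\beta-\delta)(\beta-2\delta)/(4\beta)\ge0$. As $\frac34\delta\le\frac12(\beta-\gamma)$, there is a real $c$ for which both matrices
$$B_\pm=\begin{pmatrix}m_+&\pm c\\ \pm c&m_-\end{pmatrix}$$
have eigenvalues $\gamma$ and $\beta$. Let $A_1$ and $A_2$ consist of $\lfloor(d-1)/2\rfloor\ge d/4$ copies of $B_+$ and $B_-$, respectively, completed by diagonal entries $\alpha$. With equal weights, this is an instance.

Conjugation by $\operatorname{diag}(1,-1)$ interchanges $B_\pm$, so the iterates remain diagonal. On a block $\operatorname{diag}(x_1,x_2)$, write $\tau=x_1+x_2$, $y=x_1-x_2$ and $z=y/\tau$. For a positive definite $2\times2$ matrix $M$, we have $(\operatorname{tr}M^{1/2})^2=\operatorname{tr}M+2\sqrt{\det M}$. So the block contributes to $f$ a constant plus $\tau-2\sqrt\Phi$, where
$$\Phi=m_+x_1+m_-x_2+2\delta\sqrt{x_1x_2}=\tau\big(m+\delta\psi(z)\big),\qquad\psi(z)=\tfrac34z+\sqrt{1-z^2}.$$
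The minimum of $\tau-2\sqrt\Phi$ over $\tau$ is $-m-\delta\psi(z)$, and $\max\psi=5/4$. A block with $|z|\le1/6$ therefore contributes at least $\delta/8$ to $f(X)-f(X^*)$.

We prove by induction that for $k\le N$,
$$\tau^{(k)}\ge\beta/4,\qquad|y^{(k)}|\le32k\delta/\kappa.\tag{13}$$
These bounds hold at $k=0$, and they imply $|z^{(k)}|\le1/6$ because $32N\delta/\kappa=\beta/24$. The partial derivatives on the block are
$$g_1=1-\frac{m_++\delta\sqrt{x_2/x_1}}{\sqrt\Phi},\qquad g_2=1-\frac{m_-+\delta\sqrt{x_1/x_2}}{\sqrt\Phi}.$$

Suppose first that $\tau>m$. Since $g_i\le1$, one iteration lowers each entry by at most $4\alpha$. The new trace is then at least $m-8\alpha\ge\beta/4$. If instead $\tau\le m$, then $\Phi\le(m+\delta)^2$, and so $g_1+g_2\le0$. The projected block has trace at least $\min\{\tau,\beta\}$, and the first bound in (13) is again preserved.

For the second bound, note that $\Phi\ge m_-\tau\ge\beta^2/16$. Thus
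$$|g_1-g_2|=\frac\delta{\sqrt\Phi}\left|\frac32-\frac{2z}{\sqrt{1-z^2}}\right|\le\frac{8\delta}\beta.$$
Clipping does not increase the difference of two numbers. So one iteration raises $|y|$ by at most $4\alpha\cdot8\delta/\beta=32\delta/\kappa$. This proves (13), and
$$f(X^{(N)})-f(X^*)\ge\frac{d\delta}{32}=\frac{d\beta^2}{24576\,\alpha N}.\qquad\square$$

## 5. Accelerated gradient projection methods

The usual analysis of acceleration with stepsize $2\alpha$ would need the inequality
$$f(Y-2\alpha\nabla f(Y))\le f(Y)-\alpha\|\nabla f(Y)\|^2.$$
This is false. For $n=1$, $A_1=\operatorname{diag}(\alpha,\beta)$ and $Y=\alpha I$, the right side is zero and the left side is positive.

However, (12) is the inequality satisfied by an exact proximal step. We therefore insert the explicit step into the accelerated proximal scheme of Güler [10] and Monteiro and Svaiter [12]; see [6] for strongly convex versions. The potential function below comes from that literature. The new ingredient is Lemma 4.2.

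---
**Algorithm 2** Modified AGPM

Take $X^{(0)}=Z^{(0)}\in\mathcal D$ and $T_0=0$. For $k=0,1,\dots$:

**Step 1.** Let $\tau$ be the positive root of $\frac{\tau^2}{4\alpha}=(1+2\mu T_k)\tau+T_k(1+\mu T_k)$. Set $T_{k+1}=T_k+\tau$ and $\theta=\frac{\mu\tau}{1+\mu T_{k+1}}$.

**Step 2.** Set $Y=\dfrac{T_kX^{(k)}+\tau(1-\theta)Z^{(k)}}{T_k+\tau(1-\theta)}$ and $X^{(k+1)}=Y-2\alpha\nabla f(Y)$.

**Step 3.** Set $Z^{(k+1)}=\big[(1-\theta)Z^{(k)}+\theta X^{(k+1)}-\frac\theta\mu\nabla f(X^{(k+1)})\big]^+$.

---

An iteration costs two gradients and one projection. All iterates lie in $\mathcal D$ by Lemma 4.2.

**Theorem 5.1.** *Let $R=\|X^{(0)}-X^*\|$ and $k_0=\lceil\sqrt2\,\kappa^{3/4}\rceil$. Algorithm 2 satisfies*
$$f(X^{(k)})-f(X^*)\le\frac{R^2}{2\alpha k^2}\quad(k\ge1),\qquad \|Z^{(k)}-X^*\|^2\le\frac{R^2}{(1+\sqrt2\,\kappa^{-3/4})^{k-k_0}}\quad(k\ge k_0).$$
*In particular, for $0<\epsilon<1$ it reaches distance $\epsilon R$ with $O(\kappa^{3/4}\log(2/\epsilon))$ gradients, where the implied constant is absolute.*

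*Proof.* We show that
$$\Psi_k=T_k\big(f(X^{(k)})-f(X^*)\big)+\frac{1+\mu T_k}2\|Z^{(k)}-X^*\|^2$$
is nonincreasing. Write $X'=X^{(k+1)}$, $G=\nabla f(X')$, $B=1+\mu T_{k+1}$ and $W=(1-\theta)Z^{(k)}+\theta X'$. By (5), $f$ is $\mu$-strongly convex on $\mathcal D$, so
$$\begin{aligned}T_{k+1}\big(f(X')-f(X^*)\big)\le{}&T_k\big(f(X^{(k)})-f(X^*)\big)-\frac{\mu\tau}2\|X'-X^*\|^2\\&+\langle G,\,T_{k+1}X'-T_kX^{(k)}-\tau X^*\rangle.\end{aligned}$$
We have $\theta/\mu=\tau/B$ and $B(1-\theta)=1+\mu T_k$. Hence (11) and the convexity of the squared norm give
$$\begin{aligned}\frac B2\|Z^{(k+1)}-X^*\|^2\le{}&\frac{1+\mu T_k}2\|Z^{(k)}-X^*\|^2+\frac{\mu\tau}2\|X'-X^*\|^2\\&-\tau\langle G,W-X^*\rangle+\frac{\tau^2}{2B}\|G\|^2.\end{aligned}$$
By Steps 1 and 2,
$$T_{k+1}X'-T_kX^{(k)}-\tau W=(T_{k+1}-\tau\theta)(X'-Y)=\frac{\tau^2}{4\alpha B}(X'-Y).$$
Adding the two inequalities and using (12), we obtain
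$$\Psi_{k+1}-\Psi_k\le\frac{\tau^2}{4\alpha B}\big(\langle G,X'-Y\rangle+2\alpha\|G\|^2\big)\le0.$$
Thus $\Psi_k\le R^2/2$.

Step 1 gives $\tau^2\ge4\alpha T_{k+1}$, so $\sqrt{T_{k+1}}-\sqrt{T_k}\ge\sqrt\alpha$ and $T_k\ge\alpha k^2$. In particular $\mu T_{k_0}\ge1$. Step 1 also gives $\tau^2\ge4\alpha\mu T_k^2$, that is, $T_{k+1}\ge(1+\sqrt2\,\kappa^{-3/4})T_k$. Both estimates follow. □

## 6. Worst-case examples

We now show that the exponents in Theorems 4.1 and 5.1 are optimal, the latter within the following class.

**Definition.** A *gradient projection scheme with $N$ gradients* produces matrices $V_0=X^{(0)},V_1,\dots,V_m$ and returns $V_m$. Each $V_i$ with $i\ge1$ is either $[V_j]^+$ for some $j<i$, or
$$V_i=\sum_{j<i}c_{ij}V_j+\sum_{j<i,\ j\in J}h_{ij}\nabla f(V_j),\qquad\sum_{j<i}c_{ij}=1.$$
Here $|J|\le N$, and $V_j\in\mathbb P$ for $j\in J$. All choices may depend in any way on the instance and the starting point. We require only that $m$, $|c_{ij}|$ and $|h_{ij}|$ be bounded by a constant $M$ that depends on neither.

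The constant $M$ may depend arbitrarily on $\alpha$, $\beta$, $N$ and the target accuracy. Since the choices are unrestricted, function values are free. The class contains GPM with bounded stepsizes, the AGPM of [11], Algorithm 2, and heavy ball and restarted methods with bounded parameters.

The examples are built as follows. Fix $R>0$, an instance from Theorem 3.3(b) with barycenter $X^*$, and $E\in\mathbb H$ with $\|E\|=1$. The *$r$-fold example* is the direct sum of $r$ copies of this instance, started with every block equal to $X^*+\delta E$, where $\delta=R/\sqrt r$. Its initial distance to the solution is $R$, and its starting point is in $\mathcal D$ for large $r$.

**Lemma 6.1.** *On the $r$-fold example, a scheme with $N$ gradients returns a matrix with $r$ equal blocks*
$$X^*+\delta\,p(\mathcal H_*)E+O(\delta^2)\qquad(r\to\infty),$$
*where $p$ is a polynomial with $p(0)=1$ and $\deg p\le N$. The coefficients of $p$ and the implied constant are bounded independently of $r$.*

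*Proof.* Both operations preserve equality of the blocks. We show by induction that the blocks of $V_i$ have the stated form, with a polynomial $p_i$ of degree at most $|J\cap\{0,\dots,i-1\}|$. We start with $p_0=1$. Since $X^*$ is interior to $\mathcal D$, a projection has no effect for large $r$. For the other operation, (7) gives the claim with
$$p_i(\lambda)=\sum_{j<i}c_{ij}p_j(\lambda)+\lambda\sum_{j<i,\ j\in J}h_{ij}p_j(\lambda).$$
The bound $M$ makes all estimates uniform in $r$. □

We combine this with the classical Chebyshev argument for quadratic functions [13].

**Theorem 6.2.** *Let $R>0$, $N\ge1$, $1<K<K_0$ and $q=(\sqrt K-1)/(\sqrt K+1)$. For every gradient projection scheme with $N$ gradients, there are an instance with $n=3$ and a point $X^{(0)}\in\mathcal D$ with $\|X^{(0)}-X^*\|=R$ for which the output $V$ satisfies*
$$\|V-X^*\|>q^NR,\qquad f(V)-f(X^*)>\frac{q^{2N}R^2}{8\alpha K}.$$

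*Proof.* Choose $\lambda_+\in(1/(4\alpha),1/(2\alpha))$ with $\lambda_-:=\lambda_+/K>\mu_0$. Let $C$ be the Chebyshev polynomial of degree $N$ for $[\lambda_-,\lambda_+]$. It takes the values $\pm1$ alternately at points $\lambda_0<\dots<\lambda_N$ of this interval. Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials of these points. The numbers $\ell_i(0)$ alternate in sign, so
$$\Lambda:=\sum_i|\ell_i(0)|=|C(0)|=\tfrac12(q^N+q^{-N})<q^{-N}.$$

Theorem 3.3(b) provides an instance with orthonormal eigenvectors $E_i$ of $\mathcal H_*$ for the eigenvalues $\lambda_i$. Put $\omega_i=|\ell_i(0)|/\Lambda$ and $E=\sum_i\sqrt{\omega_i}\,E_i$. If $\deg p\le N$ and $p(0)=1$, then
$$\|p(\mathcal H_*)E\|\ge\sum_i\omega_i|p(\lambda_i)|\ge\frac1\Lambda\Big|\sum_i\ell_i(0)p(\lambda_i)\Big|=\frac1\Lambda.$$
Apply Lemma 6.1 and Taylor's formula to each block of the $r$-fold example. Since $r\delta^2=R^2$, the final distance is at least $R(\Lambda^{-1}-O(\delta))$. The final objective gap is at least $\frac12R^2(\lambda_-\Lambda^{-2}-O(\delta))$. It remains to take $r$ large. □

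If $(2N+1)^2<K_0$, the choice $K=(2N+1)^2$ gives $q^{2N}\ge e^{-2}$, and hence
$$f(V)-f(X^*)>\frac{R^2}{60\,\alpha(2N+1)^2}.$$
So in this range the sublinear estimate of Theorem 5.1 is also optimal in the class, up to an absolute constant.

We can now identify the leading constants. Fix $R>0$. Say that a method *attains accuracy $\epsilon$* if its output is within $\epsilon R$ of $X^*$ for every instance and every $X^{(0)}\in\mathcal D$ with $\|X^{(0)}-X^*\|\le R$. Let $N_C(\epsilon)$ be the least number of iterations with which GPM attains accuracy $\epsilon$ for some constant stepsize. Let $N_S(\epsilon)$ be the least number of gradients with which some gradient projection scheme does so.

**Theorem 6.3.** *As $\epsilon\downarrow0$, the lower and upper limits of $N_C(\epsilon)/\log(1/\epsilon)$ lie in $[(K_0-1)/2,\ K_1/2]$. Those of $N_S(\epsilon)/\log(1/\epsilon)$ lie in $[(\sqrt{K_0}-1)/2,\ \sqrt{K_1}/2]$. Thus they equal, respectively,*
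$$\big(1+O(\kappa^{-1/4})\big)\frac{\kappa^{3/2}}{16}\qquad\text{and}\qquad\big(1+O(\kappa^{-1/4})\big)\frac{\kappa^{3/4}}{\sqrt{32}}.$$

*Proof.* We convert rates into iteration counts by the inequalities $2/x\le\log\frac{x+1}{x-1}\le2/(x-1)$, valid for $x>1$.

The lower bound for $N_S$ follows from Theorem 6.2 on letting $K\uparrow K_0$. For $N_C$, suppose that $N$ steps of size $s$ attain accuracy $\epsilon$. Take for $E$ an eigenvector with any eigenvalue $\lambda\in(\mu_0,1/(2\alpha))$. The polynomial in Lemma 6.1 is $(1-s\lambda)^N$, so letting $r\to\infty$ gives
$$\epsilon\ge\sup_\lambda|1-s\lambda|^N\ge\Big(\frac{K_0-1}{K_0+1}\Big)^N.$$

For the upper bound on $N_C$, take $s=2/(\mu_1+1/(2\alpha))<4\alpha$. By (10), the iterates converge uniformly over all instances and admissible starting points. By (7) and Theorem 3.3(a), the contraction factor at step $k$ is then at most $(K_1-1)/(K_1+1)+o(1)$, again uniformly.

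For the upper bound on $N_S$, put $q_1=(\sqrt{K_1}-1)/(\sqrt{K_1}+1)$ and fix $l$ with $3q_1^l<1$. Following Young [15], consider a cycle of $l$ unprojected gradient steps. Their sizes are the reciprocals of the zeros of the degree $l$ Chebyshev polynomial for $[\mu_1,1/(2\alpha)]$. By Theorem 3.3(a), the linearization of this cycle at $X^*$ has norm at most $2q_1^l$.

By (7), there is a radius depending only on $\alpha$, $\beta$ and $l$ within which the cycle stays in $\mathbb P$ and multiplies the distance to $X^*$ by at most $3q_1^l$. GPM with stepsize $2\alpha$ enters this ball after a number of steps independent of the instance and of $\epsilon$. Repeating the cycle from there gives
$$\limsup_{\epsilon\downarrow0}\frac{N_S(\epsilon)}{\log(1/\epsilon)}\le\frac l{l\log(1/q_1)-\log3}.$$
Now let $l\to\infty$. □

Finally we consider the Armijo rules, one of which gave the lowest objective values in the experiments of [11]. Fix $\sigma,\xi\in(0,1)$ and an initial trial value $h_0>0$. The rule along the feasible direction sets $s^{(k)}=1$ and searches over $t^{(k)}$. The rule along the projection arc sets $t^{(k)}=1$ and searches over $s^{(k)}$. Each takes the largest element of $\{h_0\xi^j\}_{j\ge0}$ for which
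$$f(X^{(k+1)})\le f(X^{(k)})+\sigma\langle\nabla f(X^{(k)}),X^{(k+1)}-X^{(k)}\rangle.$$
The next proof uses a two-mode zigzag, like the one found by Akaike [3] for exact line search.

**Theorem 6.4.** *Let $\kappa$ be sufficiently large in terms of $\sigma$ and $\xi$. For either Armijo rule and all $h_0,R>0$ and $N\ge1$, there are an instance with $n=3$ and a point $X^{(0)}\in\mathcal D$ with $\|X^{(0)}-X^*\|=R$ such that*
$$\|X^{(N)}-X^*\|\ge\Big(1-\frac{24}{\xi\kappa^{3/2}}\Big)^NR.$$

*Proof.* Near an interior barycenter, both rules test the points $X-h'\nabla f(X)$ with $h'\in\{h_0\xi^j\}$. First replace $f$ by its quadratic Taylor polynomial at $X^*$. If the current gradient is $G$, then $h'$ is accepted exactly when
$$h'\,\frac{\langle G,\mathcal H_*G\rangle}{\|G\|^2}\le2(1-\sigma).\tag{14}$$

If $h_0\le4\alpha$, let $h=h_0$. Otherwise let $h$ be the smallest trial value exceeding $4\alpha$. In both cases $h\le4\alpha/\xi$. Put $\lambda_1=\frac54\mu_0$ and $\rho=2(1-\sigma)\sqrt\xi\in(0,2)$. For large $\kappa$,
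$$h\lambda_1\le\frac{20}{\xi\kappa^{3/2}}<\frac{24}{\xi\kappa^{3/2}}<\min\{1,\rho,2-\rho\}.$$

If $h_0\le4\alpha$, take for $E$ an eigenvector with eigenvalue $\lambda_1$. Then $h$ satisfies (14) strictly at every step.

If $h_0>4\alpha$, put $\lambda_2=2/h-\lambda_1<1/(2\alpha)$, so that $\lambda_1<\rho/h<\lambda_2$. By Theorem 3.3(b), we can choose $E$ in the span of eigenvectors for $\lambda_1$ and $\lambda_2$ so that the quotient in (14) equals $\rho/h$ at $G=\mathcal H_*E$. Since $\rho<2(1-\sigma)<\rho/\xi$, the value $h$ is accepted and every larger trial value is rejected, all with strict inequality. The step multiplies the two components by $1-h\lambda_1$ and $-(1-h\lambda_1)$. So the quotient is unchanged, and $h$ is chosen at every step.

Now return to $f$ on the $r$-fold example. The first $N$ iterations involve finitely many tests. After division by $r\delta^2$, each converges to the corresponding strict quadratic test. By induction on the iteration, the stepsize $h$ is chosen throughout when $r$ is large. The final distance therefore tends to $(1-h\lambda_1)^NR$, which exceeds the stated bound. □

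## 7. Concluding remarks and future work

The Hessian of the $n$-coupling objective can have condition number $\kappa^2$ on $\mathcal D$. Nevertheless, the worst-case speed of gradient projection is governed by the worst condition number at the barycenter, which is asymptotically $\kappa^{3/2}/8$. For computation, the simplest consequence is that the stepsize $2\alpha$ always works and needs no projection. It is at least $\kappa^2$ times the constant stepsize $1/L$ of [11].

The lower bounds have two limitations. Those of Section 6 use a chosen starting point that is close to $X^*$ in the spectral norm. For the standard scalar starting point, we proved a rate lower bound only for GPM with $s^{(k)}t^{(k)}\le4\alpha$ (Theorem 4.3). Also, none of the bounds applies to methods that multiply matrices or apply other matrix functions to the iterates, and such methods may be faster.

Two questions remain. The first is the exact supremum of the condition number of $\mathcal H_*$ for each $\kappa$, which Theorem 3.3 places between $K_0$ and $K_1$. The second is whether the AGPM of [11], which uses one gradient per iteration, retains its guarantee when $L$ is replaced by a constant multiple of $1/\alpha$.

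## References

[1] A. Afham, *Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size*, Preprint arXiv:2609.03762, 2026.

[2] M. Agueh and G. Carlier, *Barycenters in the Wasserstein space*, SIAM J. Math. Anal. **43** (2011), no. 2, 904–924.

[3] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.

[4] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, *Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent*, Adv. Neural Inf. Process. Syst. **34** (2021); revised version, arXiv:2106.08502.

[5] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán, *A fixed-point approach to barycenters in Wasserstein space*, J. Math. Anal. Appl. **441** (2016), no. 2, 744–762.

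[6] M. Barré, A. Taylor, and F. Bach, *A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives*, Open J. Math. Optim. **3** (2022).

[7] R. Bhatia, T. Jain, and Y. Lim, *Strong convexity of sandwiched entropies and related optimization problems*, Rev. Math. Phys. **30** (2018), no. 9, 1850014.

[8] ———, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), no. 2, 165–191.

[9] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme, *Gradient descent algorithms for Bures–Wasserstein barycenters*, Conference on Learning Theory, 2020; arXiv:2001.01700.

[10] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992), no. 4, 649–664.

[11] S. Kum and S. Yun, *Gradient projection methods for the n-coupling problem*, J. Korean Math. Soc. **56** (2019), no. 4, 1001–1016.

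[12] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. **23** (2013), no. 2, 1092–1125.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. **32** (1953), 243–255.

[16] J. Zhang, T. He, S. Sra, and A. Jadbabaie, *Why gradient clipping accelerates training: a theoretical justification for adaptivity*, International Conference on Learning Representations, 2020.
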